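\documentclass[oneside,english]{amsart}
\usepackage{amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}

\begin{document}
\title[A phase transition for the ancestral process]{A phase transition for the ancestral process when family size is inherited}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a population of $N$ individuals under multinomial resampling, in which an individual born in a family of $s$ children has weight $s^{\alpha}$. This is the fertility correlation model of Sibert, Austerlitz and Heyer. Its offspring counts are dependent across generations, so the classical transition formula for the ancestral process cannot be used. We give an exact replacement for that formula and show that the genealogy of a sample of fixed size has a phase transition at $\alpha=1$. For $0\leq\alpha\leq1$, the genealogy converges to Kingman's coalescent after an explicit random time change of order $N$. For every $\alpha>1$, with probability tending to one, the sample has a common ancestor at most $\exp((\log\log N)^{7})$ generations back. Both results hold for any initial state, provided the number of generations is much larger than $N$.
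\end{abstract}

\maketitle

\section{Introduction}

\subsection{Description of the problem}

A population that is renewed by resampling carries a genealogy. When the offspring counts of different generations are independent and exchangeable, a classical formula gives the transition probabilities of this genealogy, and moment conditions give convergence to Kingman's coalescent \cite{kingman,mohle}. The same formula was applied to weighted particle systems in \cite{kjjs20,bjjk}. Rubenthaler \cite{rubenthaler} showed that it fails there: when weights are inherited, the number of children of a particle carries information about its parent. Koskela, Jenkins, Johansen and Span\`o \cite{kjjs24} then recovered Kingman's coalescent, under a new random time change, by conditioning on the particle locations. They verify their conditions for bounded potentials and strongly mixing mutation kernels.

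This leaves open how much dependence between offspring counts Kingman's coalescent can withstand. We answer this in the model where the dependence is most direct: the weight of an individual is a power $s^{\alpha}$ of the offspring count $s$ of its parent. Sibert, Austerlitz and Heyer \cite{sibert} introduced this model to describe the cultural transmission of fertility. Simulations show shortened and unbalanced trees, and the imbalance has been used to detect such transmission in human populations \cite{blum,guez}. We know of no limit theorem for these genealogies. The setting of \cite{kjjs24} does not cover them, since the type of an individual is produced by the resampling step itself and is shared with its siblings. The weights are also unbounded. A related branching model, with bounded offspring numbers, is studied in \cite{kochocki}.

We show that the threshold is $\alpha=1$. Up to and including this value, the genealogy of a fixed sample is Kingman's coalescent under an explicit time change, and its height is of order $N$. Above it, the height is smaller than every power of $N$.

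\subsection{Description of the mathematical model}

Fix $f:\{1,2,\dots\}\to(0,\infty)$ with $f(1)=1$. Each generation $t=0,\dots,T$ has $N$ individuals and is partitioned into \emph{families}. The partition of generation $0$ is arbitrary. For $t\geq1$, a family is a nonempty set formed by all the children of one parent. Let $S_t^i$ be the size of the family to which individual $i$ of generation $t$ belongs, and set
\[
W_t^i=\frac{Nf(S_t^i)}{\sum_{j=1}^N f(S_t^j)} .
\]
Let $\F_t$ be the history of generations $0,\dots,t$. Given $\F_t$, the individuals of generation $t+1$ choose their parents independently, and $i$ is chosen with probability $W_t^i/N$. We write $\nu_t^i$ for the number of children of $i$. Its conditional mean is $W_t^i$.

We sample $n\geq2$ distinct individuals uniformly from generation $T$. The \emph{genealogical process} $(G_u)_{0\leq u\leq T}$ takes values in the partitions of $\{1,\dots,n\}$: two indices share a block of $G_u$ if they have the same ancestor in generation $T-u$. The height of the genealogy is
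\[
\mathsf T=\inf\{u:|G_u|=1\},
\]
where $|\xi|$ is the number of blocks of $\xi$. Throughout, $n$ and $f$ are fixed and $N\to\infty$. The horizon $T$ and the initial partition may depend on $N$.

Section \ref{sec:formula} gives the exact transition formula. Section \ref{sec:main} states and proves the main results, Theorems \ref{th:kingman} and \ref{th:collapse}. The technical estimates are in the Appendix.

We write $(x)_b=x(x-1)\cdots(x-b+1)$. The letters $c$ and $C$ denote positive constants that do not depend on $N$, $T$ or the initial partition. Inequalities are asserted for $N$ large enough.

\section{The genealogical process and an exact transition formula}\label{sec:formula}

As in \cite{kjjs24}, we restore the Markov property by conditioning. Here it is enough to condition on the tables
\[
Z_t(s)=\#\{i:S_t^i=s\},\qquad Z_t(s,k)=\#\{i:S_t^i=s,\ \nu_t^i=k\}.
\]
Let $\Hc$ be the $\sigma$-field they generate. Note that $Z_{t+1}(k)=k\sum_sZ_t(s,k)$. The \emph{size} of a lineage in generation $t$ is the size of the family to which its ancestor belongs.

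\begin{lem}\label{lem:markov}
Given $\Hc$, the partition together with the sizes of its lineages is a Markov chain in reverse time. The step from generation $t$ to generation $t-1$ has two stages.
\begin{enumerate}
\item For each $s$, take $Z_t(s)/s$ families with $s$ places each. The lineages of size $s$ occupy uniformly chosen distinct places. Lineages in the same family merge.
\item Take $N$ parents, of which $Z_{t-1}(s,k)$ carry the label $(s,k)$. The remaining lineages of size $k$ choose distinct parents uniformly among those with second label $k$. The first label becomes their new size.
\end{enumerate}
\end{lem}

\begin{proof}
A given sequence of parental choices has probability $\prod_{t,i}(W_t^i/N)^{\nu_t^i}$, which is a function of the tables. So the choices are conditionally uniform given $\Hc$.

Permute the sets of children among individuals of generation $t$ with the same value of $S_t^i$ (for $t=T$, permute the sample). This preserves the tables, the families, and the partitions and sizes seen in generations $t,\dots,T$. It moves the ancestors by the permutation, which gives (1). Permuting the sets of children among individuals of generation $t-1$ with the same value of $\nu_{t-1}^i$ gives (2) in the same way.
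\end{proof}

Suppose that block $l$ of $\eta$ is the union of $b_l$ blocks of $\xi$, whose lineages all have size $s(l)$. Let $e_s$ and $d_s$ be the numbers of blocks of $\xi$ and of $\eta$ whose lineages have size $s$. By stage (1), the conditional probability of going from $\xi$ to $\eta$ is
\begin{equation}\label{eq:formula}
\prod_s\frac{(Z_t(s)/s)_{d_s}}{(Z_t(s))_{e_s}}\ \prod_{l=1}^{|\eta|}(s(l))_{b_l}.
\end{equation}
Thus the classical formula is valid inside each size class.

The sizes of the lineages are biased by the future. For the sizes $s$ that occur, define
\begin{equation}\label{eq:h}
h_T(s)=1,\qquad h_t(s)=\sum_{k\geq1}\frac{Z_t(s,k)}{Z_t(s)}\,k\,h_{t+1}(k),\qquad \rho_t(s)=\frac{Z_t(s)h_t(s)}{N}.
\end{equation}
Given $\Hc$, the size of a single lineage moves from $k$ in generation $t+1$ to $s$ in generation $t$ with probability
\begin{equation}\label{eq:kernel}
\frac{kZ_t(s,k)}{Z_{t+1}(k)} .
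\end{equation}
By induction, its law in generation $t$ is $\rho_t$. Our clock is
\begin{equation}\label{eq:clock}
\gamma_t=\frac1{N^2}\sum_s(s-1)Z_t(s)h_t(s)^2,\qquad \Theta(u)=\sum_{t=T-u+1}^{T}\gamma_t,\qquad \tau(x)=T\wedge\inf\{u:\Theta(u)\geq x\}.
\end{equation}

\begin{rem}
Putting $h\equiv1$ in (\ref{eq:clock}) gives, up to a factor $1-1/N$, the clock $\sum_i(\nu^i_{t-1})_2/(N)_2$ of \cite{mohle,kjjs20}. The function $h_t$ is a reproductive value. The idea that inherited fitness acts on genetic drift through squared long-term contributions goes back to Robertson \cite{robertson}. Tough \cite{tough} proves a result of this kind for Fleming--Viot systems.
\end{rem}

\section{Phase transition}\label{sec:main}

\subsection{Idea of the proofs}

The average of $S_t^i$ over the population is at least about $2$. So if $f$ grows at most linearly, the members of a large family have smaller families on average. The size of a lineage then forgets its past quickly, and we can separate time scales in the spirit of \cite{mohle-selfing}.

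If $\alpha>1$, a relative difference between two family sizes is multiplied by $\alpha$ in each generation. Suppose that many families are always at least as large as the ancestral family. Then some are slightly larger, and their descendants overtake the ancestral line. The line can escape only through unusually large offspring numbers, and these cannot occur often enough. So the ancestors must regularly belong to one of the few largest families, where they have a good chance to merge.

\subsection{Main results}

\begin{hypothesis}\label{hyp}
The function $f$ is nondecreasing and $f(s)/s$ is nonincreasing.
\end{hypothesis}

\begin{thm}\label{th:kingman}
Assume Hypothesis \ref{hyp} and $T/N\to\infty$. Then $(G_{\tau(x)})_{x\geq0}$ converges in law to Kingman's $n$-coalescent, in the Skorokhod $J_1$ topology. Moreover,
\[
\lim_{\delta\to0}\liminf_{N\to\infty}\p(\delta N\leq\mathsf T\leq N/\delta)=1 .
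\]
\end{thm}

\begin{thm}\label{th:collapse}
Let $f(s)=s^\alpha$ with $\alpha>1$, and let $T\geq\exp((\log\log N)^7)$. Then
\[
\p\big(\mathsf T\leq\exp((\log\log N)^7)\big)\longrightarrow1 .
\]
\end{thm}

\begin{cor}
Let $f(s)=s^\alpha$ and $T/N\to\infty$. Then $\log\mathsf T/\log N$ converges in probability to $1$ if $0\leq\alpha\leq1$, and to $0$ if $\alpha>1$. For $0\leq\alpha\leq1$, the sequence of partitions visited by $G$ has the same limit law as in the neutral model.
\end{cor}

The corollary follows directly from the two theorems. In particular, for $0\leq\alpha\leq1$ and a fixed sample size, any excess imbalance of the tree vanishes as $N\to\infty$.

\begin{rem}
We do not prove that the clock $\Theta$ is asymptotically deterministic or linear, and we do not claim that the bound in Theorem \ref{th:collapse} is sharp. Variants of the model in which the weights carry an extra random factor are not covered.
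\end{rem}

\subsection{Proof of Theorem \ref{th:kingman}}

Let $J=\lceil\log^2N\rceil$. The following lemma is proved in Section \ref{sec:tables}.

\begin{lem}\label{lem:tables}
Under the assumptions of Theorem \ref{th:kingman}, there is $c_0>0$ with the following property. For every integer $D\geq1$, there are events $\Omega_N\in\Hc$ with $\p(\Omega_N)\to1$ such that, for $T-DN\leq t\leq T$, we have $\E(\gamma_t\mathbf 1_{\Omega_N})\leq C/N$ and, on $\Omega_N$:
\begin{enumerate}
\item[(A1)] every size $s$ occurring in generation $t$ satisfies $s\leq40\log N$ and $sh_t(s)\leq N^{1/100}$;
\item[(A2)] $\gamma_t+\gamma_{t-1}\geq c_0/N$;
\item[(A3)] if $\rho_t(k)\geq1/N$, then the chain (\ref{eq:kernel}) started from $k$ in generation $t$ has, in generation $t-J$, a law within $1/N$ of $\rho_{t-J}$ in total variation.
\end{enumerate}
\end{lem}

Fix $x>0$. By (A2), we can choose $D$ so that $\Theta(DN)>x+1$ on $\Omega_N$. We work conditionally on $\Hc$, and all bounds are uniform on $\Omega_N$. Put $\pi=N^{-99/100}$. By (A1), $sh_t(s)/N\leq\pi$, and so $\gamma_t\leq\pi$.

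Going back from $T$, divide the last $DN$ steps into alternating \emph{short stretches} of $J$ steps and \emph{long stretches} of $B=\lfloor N^{3/4}\rfloor$ steps. There are $O(N^{1/4})$ stretches. In each of them we may therefore neglect an event of probability $o(N^{-1/4})$.

\medskip\noindent\emph{Step 1: short stretches.}
Consider a short stretch starting in generation $t$. Each lineage has marginal law $\rho_t$. So, except with probability $40nN^{-1/3}\log N$, all the sizes $k$ of the lineages satisfy $\rho_t(k)\geq N^{-1/3}$.

From such a state, let each lineage choose its place and its parent in Lemma \ref{lem:markov} independently of the others. This can be coupled with the true chain until two lineages choose the same family or the same parent. In generation $v\leq t$, each independent lineage has law at most $N^{1/3}\rho_v$. So the coupling fails at that step with probability at most
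\[
n^2N^{2/3}\sum_s\rho_v(s)^2\frac{2s}{Z_v(s)}\leq2n^2N^{2/3}\pi .
\]
We have $JN^{2/3}\pi=o(N^{-1/4})$. By (A3), up to a negligible error, no merger occurs in the stretch, and the final sizes are i.i.d.\ with law $\rho_{t-J}$ and independent of the earlier part of the chain.

At a further cost $n^2\pi$, we may therefore begin each long stretch with a \emph{fresh start}. If the stretch begins in generation $t$, this means that the lineages choose individuals independently, $i$ being chosen with probability $h_t(S_t^i)/N$, and that lineages choosing the same individual merge.

\medskip\noindent\emph{Step 2: an upper bound in long stretches.}
Make a fresh start with $b$ lineages in generation $t$. Let $v$ belong to the stretch and let $\xi$ be a partition of the lineages into $d$ blocks. Take the probability that the partition in generation $v$ is $\xi$ and that the sizes are $s_1,\dots,s_d$. Divide it by the number of $d$-tuples of distinct individuals with these family sizes, and call the result $u_v^\xi(s_1,\dots,s_d)$. We claim that
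\begin{equation}\label{eq:product}
u_v^\xi(s_1,\dots,s_d)\leq A_v^\xi\prod_{l=1}^d\frac{h_v(s_l)}N,
\end{equation}
where $A_v^\xi=1$ if $d=b$, and $A_v^\xi\leq C(B\pi)^{b-d}$ in general.

For $v=t$ we can take $A_t^\xi=\pi^{b-d}$. Assume (\ref{eq:product}) in generation $v$. Fix $\eta$ and distinct families of sizes $k_1,\dots,k_{|\eta|}$. The probability that the blocks of $\eta$ occupy these families after stage (1) is at most
\[
A_{v-1}^\eta\prod_l\frac{k_lh_v(k_l)}N,\qquad\text{where}\quad A_{v-1}^\eta:=\sum_{\xi\text{ finer than or equal to }\eta}A_v^\xi\,\pi^{|\xi|-|\eta|}.
\]
By stage (2), $u_{v-1}^\eta(s_1,\dots,s_{|\eta|})$ is the average of this probability when the $k_l$ are the second labels of distinct parents with first labels $s_l$. Terms with some $k_l=0$ count as zero.

By Maclaurin's inequality, the mean product of $j$ nonnegative numbers drawn from a list without replacement is at most the $j$-th power of the mean of the list. With (\ref{eq:h}), this gives (\ref{eq:product}) in generation $v-1$. The bound on $A_v^\xi$ follows from the recursion, by induction on $b-d$.

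Summing (\ref{eq:product}) over all tuples, we see that two or more blocks are lost in one long stretch with probability $O((B\pi)^2)=o(N^{-1/4})$.

\medskip\noindent\emph{Step 3: a given pair.}
Two given lineages evolve as the chain with $b=2$. They merge in the step leaving generation $v$ with probability
\[
\sum_s(s-1)Z_v(s)\,u_v(s,s),
\]
where $u_v$ refers to the partition into singletons. By (\ref{eq:product}), this is at most $\gamma_v$. We bound the difference.

The lineages are still distinct with probability $1-O(B\pi)$. Hence the nonnegative numbers
\[
Z_v(s)(Z_v(s)-1)\big(h_v(s)^2/N^2-u_v(s,s)\big)
\]
have sum $O(B\pi)$. So the sizes with $Z_v(s)\geq N^{7/8}$ contribute $O(B\pi N^{-7/8}\log N)$ to the difference. The other sizes contribute $O(N^{7/8}\pi^2\log N)$ to $\gamma_v$. Both terms are $o(1/N)$.

\medskip\noindent\emph{Step 4: conclusion.}
Let $\gamma\leq B\pi$ be the sum of the $\gamma_v$ over a long stretch. By Steps 2 and 3, each binary merger occurs in that stretch with probability $\gamma+o(N^{-1/4})$, and all other changes are negligible. Since $\gamma^2=o(N^{-1/4})$, the same holds for Kingman's coalescent run for a time $\gamma$.

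So, with probability $1-o(1)$, the two processes can be coupled to agree at the ends of all long stretches. The short stretches carry a total clock time $O(N^{1/4}J\pi)=o(1)$, and each long stretch carries $o(1)$. With probability $1-o(1)$, the coalescent jumps at most once in each stretch. Since $G$ is monotone, the two processes then have the same jumps, at times differing by $o(1)$. This proves the convergence.

Finally, the height of the coalescent lies in $(0,\infty)$ almost surely. The upper bound on $\mathsf T$ follows from (A2). The lower bound follows from $\E(\Theta(\lceil\delta N\rceil)\mathbf 1_{\Omega_N})\leq C\delta$.\qed

\subsection{Proof of Theorem \ref{th:collapse}}

By a union bound over pairs, we may take $n=2$. Set
\[
\lambda=\log N,\qquad\ell=\log\log N,\qquad L=\lceil\lambda^2\rceil,\qquad M=\exp(8\ell^6).
\]
For real $k\geq1$, let $R_t(k)$ be the number of families of size at least $k$ in generation $t$, and let $H_t(k)$ be the number of individuals in them. Let $K_t$ be the largest family size. Write
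\[
F_w(k)=\p(\mathrm{Bin}(N,w/N)\geq k),\qquad \mu_t(k)=\E(R_t(k)|\F_{t-1})=\sum_iF_{W_{t-1}^i}(k).
\]
Let $k_t$ be the smaller of the sizes of the two lineages in generation $t$, whether or not they have merged. Let $w_t$ be the value of $W_{t-1}^i$ for the members of a family of size $k_{t-1}$. It is the smaller of the weights of the two ancestors in generation $t-1$.

\subsubsection{Reduction to a bound on ranks}

\begin{lem}\label{lem:monotone}
Consider one lineage, or two. Given $\F_t$, take the probability that their ancestors in generation $t$ are prescribed distinct individuals. This probability does not decrease when one of the individuals is replaced by an unused individual whose family is at least as large. Consequently:
\begin{enumerate}
\item[(a)] given $\F_t$, the law of the ancestral family of one lineage is a mixture, over $k$, of the uniform laws on the families of size at least $k$;
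\item[(b)] for $t<T$ and $\varepsilon\leq1/2$, the ancestor $i$ of one lineage has $W_t^i<\varepsilon$ with probability at most $4\varepsilon+e^{-N/8}$;
\item[(c)] the expected number of generations $t\geq1$ in which the two ancestors are distinct, $K_t\geq2$ and $R_t(k_t)\leq M$ is at most $2M^2$.
\end{enumerate}
\end{lem}

\begin{proof}
By symmetry, the probability is a function $u_t$ of the family sizes of the prescribed individuals and of the multiset of all family sizes. We omit the multiset from the notation. The function $u_T$ is constant, and for individuals $i\neq j$,
\[
u_t(S_t^i,S_t^j)=\E\big(\nu^i\nu^ju_{t+1}(\nu^i,\nu^j)\,\big|\,\F_t\big),\qquad\nu=\nu_t .
\]
Let $i'\notin\{i,j\}$ have $W_t^{i'}\geq W_t^i$. Pair each vector $\nu$ such that $\nu^{i'}>\nu^i$ with the vector obtained by exchanging these two entries. Both have the same multiset of entries, and the first is more probable by a factor $(W_t^{i'}/W_t^i)^{\nu^{i'}-\nu^i}\geq1$. The monotonicity follows by backward induction. The proof for one lineage is the same, and gives (a).

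For (b), let $q_i=\nu^iu_{t+1}(\nu^i)$ be the probability, given $\F_{t+1}$, that $i$ is the ancestor. If $W_t^j\geq W_t^i$, the same pairing gives $\E(q_i\nu^j|\F_t)\leq\E(q_j\nu^i|\F_t)$. Sum this over $i\in I=\{W_t^i<\varepsilon\}$ and $j\in I'=\{W_t^j\geq1/2\}$:
\[
\E\Big(\sum_{I}q_i\sum_{I'}\nu^j\Big)\leq\E\sum_I\nu^i\leq\varepsilon N .
\]
The sum $\sum_{I'}\nu^j$ is conditionally binomial with mean at least $N/2$. So it is at least $N/4$, except with probability $e^{-N/8}$. This gives (b).

For (c), the families whose size $k$ satisfies $R_t(k)\leq M$ contain at most $MK_t$ individuals. On $\{K_t\geq2\}$, the conditional probability that the ancestors are two distinct such individuals is at most
\[
M^2K_t^2\,u_t(K_t,K_t)\leq2M^2K_t(K_t-1)\,u_t(K_t,K_t).
\]
This is at most $2M^2$ times the conditional probability that the ancestors are distinct siblings. That event occurs for at most one $t\geq1$.
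\end{proof}

\begin{lem}\label{lem:rank}
Take any window of $L$ consecutive generations in $\{1,\dots,T\}$. With probability $1-o(1)$, uniformly in the window, it contains a generation $t$ with $K_t\geq2$ and $R_t(k_t)\leq M$.
\end{lem}

This lemma implies the theorem. Indeed, take the last $q=\lfloor\exp(\ell^7)/L\rfloor$ disjoint windows. By Lemma \ref{lem:monotone}(c),
\[
q\big(\p(\mathsf T>qL)-o(1)\big)\leq2M^2,
\]
and $M^2/q\to0$.

\subsubsection{Proof of Lemma \ref{lem:rank}}

The probabilistic input is the next lemma, proved in Section \ref{sec:window}.

\begin{lem}\label{lem:window}
With probability $1-o(1)$, uniformly in the window, the following hold for all $t$ in the window.
\begin{enumerate}
\item[(B1)] If $\max(R_t(k),\mu_t(k))\geq\lambda^2$, then $\mu_t(k)/2\leq R_t(k)\leq2\mu_t(k)$.
\item[(B2)] $|\nu_{t-1}^i-W_{t-1}^i|\leq\lambda(W_{t-1}^i)^{1/2}+\lambda^2$ for all $i$, and $K_t\leq2N^{\alpha/(1+\alpha)}$.
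\item[(B3)] $K_t\geq\sqrt\lambda$ and $K_t\geq\frac12\max_iW_{t-1}^i$.
\item[(B4)] $w_t\geq\lambda^{-3}$. Moreover, $w_t<\ell^{-2}$ for at most $L/\ell$ values of $t$.
\item[(B5)] $\mu_t(k_t)\leq\lambda^{20}H_{t-1}(k_{t-1})F_{w_t}(k_t)$.
\end{enumerate}
\end{lem}

Assume (B1)--(B5), and suppose that $R_t(k_t)>M$ throughout the window. We derive a contradiction. From here on the argument is deterministic.

Applying (B2) to the ancestor of weight $w_t$, and using (B4), we get
\begin{equation}\label{eq:kw}
k_t\leq\lambda^6w_t,\qquad\text{and}\qquad k_t-w_t\leq2\lambda\sqrt{k_t}\quad\text{if }k_t\geq\lambda^3 .
\end{equation}
Put $a=\lceil\ell^5\rceil$. Call $t$ \emph{regular} if $k_t\leq(1+1/\ell)w_t$. An irregular $t$ is called \emph{small} if $k_t\leq a$, and a \emph{jump} otherwise. By (\ref{eq:kw}), every irregular $t$ has $k_t<\lambda^3$.

\medskip\noindent\emph{Step 1: the lineages stay close to the largest family.}
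Let $g_t=\log(K_t/k_t)\in[0,\lambda]$. Since $\max_iW_{t-1}^i=w_te^{\alpha g_{t-1}}$, (B3) gives
\begin{equation}\label{eq:gap}
g_t\geq\alpha g_{t-1}-\log(2k_t/w_t)\geq\alpha g_{t-1}-7\ell .
\end{equation}
Let $A=1+7/(\alpha-1)$. If $g_t>A\ell$, then $g_{t+j}\geq\alpha^j\ell$, which exceeds $\lambda$ after $O(\ell)$ steps. From now on we use only the middle third of the window. There, and in the generation before it,
\begin{equation}\label{eq:close}
g_t\leq A\ell .
\end{equation}
In particular $H_t(k_t)\leq\lambda^Ak_tR_t(k_t)$. With (B1) and (B5), this gives
\begin{equation}\label{eq:count}
R_t(k_t)\leq\lambda^Ck_{t-1}R_{t-1}(k_{t-1})F_{w_t}(k_t).
\end{equation}

\medskip\noindent\emph{Step 2: regular generations amplify differences.}
Let $\Delta_0=\frac12\min(1,a/k_t)$. If $k_t\geq\lambda^3$, we also allow the choice $\Delta_0=1/(2\lambda\sqrt{k_t})$. Put $\alpha_1=\alpha(1-2/\ell)$. We claim that
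\begin{equation}\label{eq:amplify}
g_{t+j}\geq\alpha_1^j\Delta_0\qquad\text{if }j\leq\ell^2\text{ and }t+1,\dots,t+j\text{ are regular.}
\end{equation}

Suppose that, for some generation $v$ and some $\Delta\geq0$,
\[
R_{v-1}(k_{v-1}e^\Delta)\geq\theta R_{v-1}(k_{v-1})\qquad\text{and}\qquad F_{w_ve^{\alpha\Delta}}(k')\geq\theta'F_{w_v}(k_v).
\]
Each family counted on the far left has at least $k_{v-1}$ members, all of weight at least $w_ve^{\alpha\Delta}$. So (\ref{eq:count}) gives $\mu_v(k')\geq\theta\theta'\lambda^{-C}R_v(k_v)$. By (B1),
\begin{equation}\label{eq:shadow}
R_v(k')\geq\tfrac12\theta\theta'\lambda^{-C}R_v(k_v),\qquad\text{provided that }\theta\theta'\lambda^{-C}M\geq\lambda^2 .
\end{equation}

First apply this at $v=t$, with $\Delta=0$, $\theta=1$ and $k'=k_te^{\Delta_0}$. For the first choice of $\Delta_0$, we have $k'\leq k_t+a$, and Lemma \ref{lem:binomial}(ii) with (\ref{eq:kw}) allows $\theta'=\lambda^{-7a}$. For the second choice, we have $k'\leq k_t+\sqrt{k_t}/\lambda$, and Lemma \ref{lem:binomial}(iv) allows $\theta'=c$.

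If $v$ is regular, then by convexity of the exponential,
\[
k_v+\Big(1-\frac{k_v+1}N\Big)w_v(e^{\alpha\Delta}-1)\geq k_v\Big(1+\big(1-\tfrac2\ell\big)(e^{\alpha\Delta}-1)\Big)\geq k_ve^{\alpha_1\Delta}.
\]
So Lemma \ref{lem:binomial}(ii) and (iii) allow $k'=k_ve^{\alpha_1\Delta}$ and $\theta'=\lambda^{-7}/2$.

Iterate this $j\leq\ell^2$ times. The product of all the factors lost is at least $\exp(-7a\ell-C\ell^3)$, which exceeds $\lambda^2/M$. So the proviso in (\ref{eq:shadow}) holds each time. Hence generation $t+j$ has a family of size at least $k_{t+j}\exp(\alpha_1^j\Delta_0)$, which is (\ref{eq:amplify}).

\medskip\noindent\emph{Step 3: runs of regular generations have length $O(\lambda)$.}
Suppose that a run is longer than $3\lambda/\log\alpha$, and remove its last $\lfloor\ell^2\rfloor$ generations. In what remains, $k_t\geq\lambda^3$. Otherwise (\ref{eq:amplify}), with $j=\lfloor\ell^2\rfloor$, would contradict (\ref{eq:close}).

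Apply (B2) to the individual of largest weight, and use (\ref{eq:kw}). On the remaining part of the run, this improves (\ref{eq:gap}) to
\begin{equation}\label{eq:gap2}
g_t\geq\alpha g_{t-1}-C\lambda/\sqrt{k_t}.
\end{equation}
Choose $t_0$ to minimize $\alpha^tk_t$ on this part. Since $1\leq k_t\leq N$, it lies within $\lambda/\log\alpha$ steps of the beginning. It also satisfies $k_{t_0+j}^{-1/2}\leq\alpha^{j/2}k_{t_0}^{-1/2}$.

By (\ref{eq:amplify}) with the second choice of $\Delta_0$, the inequality
\[
g_{t_0+j}\geq\lambda^2\alpha^{j/2}k_{t_0}^{-1/2}
\]
holds for $j=\lfloor\ell^2\rfloor$. By (\ref{eq:gap2}), it persists for larger $j$. At $j=\lceil\lambda/\log\alpha\rceil$ it contradicts (\ref{eq:close}).

\medskip\noindent\emph{Step 4: jumps are rare.}
By Step 3, after discarding $O(\lambda)$ initial generations, the middle third splits into \emph{segments}. Each segment consists of one irregular generation, say with $k_t=k<\lambda^3$, followed by $j\geq0$ regular ones.

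By (\ref{eq:close}) and (\ref{eq:amplify}), we have $j<\lfloor\ell^2\rfloor$ and $\alpha_1^j\min(1,a/k)\leq2A\ell$. Hence $j\leq C\ell$, and so
\[
\alpha^j\leq C\ell\max(1,k/a).
\]
At a regular $t$ we have $k_t\leq2w_t\leq2k_{t-1}^\alpha$. Therefore
\begin{equation}\label{eq:segment}
\sum_{t\in\text{segment}}\log k_t\leq C\alpha^j\log(2k)\leq C\ell^2\max(1,k/a),\qquad j+1\leq C\max(1,k/a)\log\ell .
\end{equation}

At a jump, Chernoff's bound gives $F_{w_t}(k_t)\leq\exp(-ck_t/\ell^2)$. Let $\Sigma$ be the sum of $k_t$ over all jumps. Take logarithms in (\ref{eq:count}), sum over $t$, and use $1\leq R_t(k_t)\leq N$. With (\ref{eq:segment}), we obtain
\[
c\,\Sigma/\ell^2\leq2\lambda+C\ell L+C\ell^2(L+\Sigma/a).
\]
Since $a\geq\ell^5$, this gives $\Sigma\leq C\ell^4L$, and so $\Sigma/a\leq CL/\ell$.

Thus there are at most $CL/\ell$ jumps. By (\ref{eq:segment}), the segments starting at jumps have total length $o(L)$. The other segments have length $O(\log\ell)$. So there are at least $cL/\log\ell$ small generations.

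\medskip\noindent\emph{Step 5: the contradiction.}
Fix $j_0$ with $\alpha^{j_0}>4A$. By Step 4 and (B4), some small generation $t$ is followed by $j_0$ generations $v$, all in the middle third, that are not jumps and have $w_v\geq\ell^{-2}$. For these,
\[
k_v\leq\max(a,2w_v)\leq2a\ell^2w_v,
\]
so (\ref{eq:gap}) gives $g_v\geq\alpha g_{v-1}-C\log\ell$. By (B3), $g_t\geq\log(\sqrt\lambda/a)\geq\ell/3$. Hence $g_{t+j_0}\geq\alpha^{j_0}\ell/4>A\ell$, which contradicts (\ref{eq:close}).

So $R_t(k_t)\leq M$ for some $t$ in the window, and $K_t\geq2$ by (B3). This proves Lemma \ref{lem:rank} and Theorem \ref{th:collapse}.\qed

\section{Appendix}

\subsection{A lemma on binomial tails}

\begin{lem}\label{lem:binomial}
Let $0<w\leq N/2$ and $w\leq w'\leq N$. Let $k\leq N/4$ be a positive integer.
\begin{enumerate}
\item[(i)] For $k'\geq k$, we have $F_w(k)F_{w'}(k')\geq F_w(k')F_{w'}(k)$.
\item[(ii)] $F_w(k+1)\geq\min\big(\frac12,\frac w{4(k+1)}\big)F_w(k)$.
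\item[(iii)] $F_{w'}\big(k+(1-\frac{k+1}N)(w'-w)\big)\geq\frac12F_w(k+1)$.
\item[(iv)] If $k\geq\lambda^3$ and $k-w\leq2\lambda\sqrt k$, then $F_w(k+\sqrt k/\lambda)\geq cF_w(k)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) holds because binomial laws have monotone likelihood ratios.

Let $p_j$ be the point probabilities of $\mathrm{Bin}(N,w/N)$, and set
\[
r_j=\frac{p_{j+1}}{p_j}=\frac{(N-j)w}{(j+1)(N-w)} .
\]
Then $F_w(k)\leq(1+1/r_k)F_w(k+1)$ and $r_k\geq w/(2k+2)$. This gives (ii).

For (iii), obtain $\mathrm{Bin}(N,w'/N)$ from $\mathrm{Bin}(N,w/N)$ by turning each failure into a success with probability $(w'-w)/(N-w)$. Given at least $k+1$ initial successes, the result dominates $k+1+\mathrm{Bin}(N-k-1,(w'-w)/N)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{kaas}.

For (iv), let $d=\lceil\sqrt k/\lambda\rceil$. For $k\leq j\leq k+2d$ we have $r_j\geq1-C\lambda/\sqrt k$. So $p_{j+d}\geq cp_j$ for $k\leq j<k+d$, and $F_w(k)\leq(1+1/c)F_w(k+d)$.
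\end{proof}

\subsection{Proof of Lemma \ref{lem:tables}}\label{sec:tables}

We work in the last $(D+4)N$ generations. Steps 2 and 3 each discard the earliest $N$ remaining generations, and a spare $N$ covers the shifts by $O(J)$. By Hypothesis \ref{hyp}, $1\leq f(s)\leq s$.

\medskip\noindent\emph{Step 1: large families shrink.}
Let $E_t=\{\sum_jS_t^j\geq1.9N\}$. We have $\sum_jS_t^j=\sum_i(\nu_{t-1}^i)^2$. Let $\phi(x)\leq x^2$ be convex and Lipschitz on $[0,\infty)$, and equal to $x^2$ on a large fixed interval starting at $0$.

The map $p\mapsto\E\phi(\mathrm{Bin}(N,p))$ is convex. So the conditional mean of $\sum_i\phi(\nu^i_{t-1})$ is at least $N\E\phi(\mathrm{Bin}(N,1/N))\geq1.95N$. The bounded differences inequality, applied to the $N$ parental choices, gives $\p(E_t^c)\leq e^{-cN}$. Let $E$ be the intersection of the $E_t$ over our range of generations, and $E_{<t}$ the intersection over those before $t$.

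Let $\kappa=\inf_sf(s)/s=\lim_sf(s)/s$. On $E_t$, the average of $f(S_t^i)$ is at least $\max(1,1.9\kappa)$. Hence $W_t^i\leq0.6S_t^i+C$. Since $\E e^{y\,\mathrm{Bin}(N,w/N)}\leq\exp((e^y-1)w)$, we get, for $0<\theta\leq0.1$,
\begin{equation}\label{eq:drift}
\E\big(e^{1.2\theta\nu_t^i}\,\big|\,\F_t\big)\leq Ce^{0.8\theta S_t^i}\qquad\text{on }E_t .
\end{equation}

\medskip\noindent\emph{Step 2: exponential moments.}
Let
\[
V_t^\theta=\frac1N\sum_je^{\theta S_t^j}=\frac1N\sum_i\nu_{t-1}^ie^{\theta\nu_{t-1}^i}.
\]
By (\ref{eq:drift}) and Jensen's inequality, $\E(V_{t+1}^\theta|\F_t)\leq C_\theta(V_t^\theta)^{0.8}$ on $E_t$. Initially $V^\theta_t\leq e^{N}$. So, after $N$ steps,
\begin{equation}\label{eq:moment}
\E\big(V_t^{0.1}\mathbf 1_{E_{<t}}\big)\leq C .
\end{equation}
By Markov's inequality, with probability $1-o(1)$, all sizes in the remaining generations are at most $40\log N$.

\medskip\noindent\emph{Step 3: lower bounds on the tables.}
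Let $\psi_i$ be $\F_t$-measurable functions with $|\psi_i|\leq N^{1/4}$. By bounded differences, $N^{-1}\sum_i\psi_i(\nu_t^i)$ is within $N^{-1/8}$ of its conditional mean, except with probability $2\exp(-cN^{1/4})$.

Apply this to $\psi_i(k)=\min(ke^{\theta k},N^{1/4})$ with $\theta=1/200$. The truncation has no effect when $k\leq40\log N$. So, with probability $1-o(1)$, we have $V_{t+1}^\theta\leq C(V_t^\theta)^{0.8}+1$ for all $t$. After $N$ further steps, $V_t^\theta\leq C$.

The average of $f(S_t^i)$ is then bounded, so $c\leq W_t^i\leq S_t^i$. Also, at least half of the weights are at most $2$. Apply the same concentration bound to indicator functions, first for $Z_t(s)$ and then for $Z_t(s,k)$. For every fixed $k_0$, we find $\beta=\beta(k_0)>0$, independent of $D$, such that with probability $1-o(1)$,
\begin{equation}\label{eq:lower}
Z_t(s)\geq\beta N\quad\text{and}\quad Z_{t-1}(s,k)\geq\beta N\qquad\text{for all }t\text{ and }1\leq s,k\leq k_0 .
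\end{equation}

By Cauchy--Schwarz, $N\gamma_t\geq(1-\rho_t(1))^2$. If $\rho_t(1)\geq1/2$, then $\rho_{t-1}(2)\geq\beta(2)/2$ by (\ref{eq:kernel}). This proves (A2).

\medskip\noindent\emph{Step 4: reproductive values.}
Let $r=400$. By (\ref{eq:drift}), we can fix $k_0$ such that, on $E_t$,
\[
\E\big((\nu_t^i)^re^{\nu_t^i/10}\,\big|\,\F_t\big)\leq e^{S_t^i/10}\qquad\text{whenever }S_t^i>k_0 .
\]
Set $U_t(s)=1$ if $s\leq k_0$ or $t=T$. Otherwise set
\[
U_t(s)=\mathbf 1_{E_t}\sum_{k\geq1}\frac{Z_t(s,k)}{Z_t(s)}\,k^r\,U_{t+1}(k).
\]
By backward induction, $\E(U_t(s)|\F_t)\leq e^{s/10}$ for every size $s$ that occurs.

Under (\ref{eq:lower}), we have $h_t(s)\leq1/\beta$ for $s\leq k_0$, because $\rho_t(s)\leq1$. Let $\Omega'$ be the event that $E$ and (\ref{eq:lower}) hold. On $\Omega'$, Jensen's inequality in (\ref{eq:h}) gives $h_t(s)^r\leq\beta^{-r}U_t(s)$. With (\ref{eq:moment}),
\[
\E\Big(\mathbf 1_{\Omega'}\sum_sZ_t(s)h_t(s)^r\Big)\leq CN .
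\]
By Markov's inequality, with probability $1-o(1)$, we have $h_t(s)\leq N^{3/r}$ for all $s$ and $t$. This gives (A1). Since $sh^2\leq s^2+1+h^r$, we also get $\E(\gamma_t\mathbf 1_{\Omega'})\leq C/N$.

\medskip\noindent\emph{Step 5: mixing.}
Let $X_v$ be the size of one lineage in generation $v$, and let $Y=X_{t-J+1}+\dots+X_t$. Bound $e^{Y/100}$ by the sum of the same quantity over the ancestral lines of all individuals of generation $t$. By (\ref{eq:drift}),
\[
\E\big(\nu_v^ie^{0.11\nu_v^i}\,\big|\,\F_v\big)\leq Ce^{0.1S_v^i}\qquad\text{on }E_v .
\]
Iterating this and using (\ref{eq:moment}), we get $\E(e^{Y/100}\mathbf 1_E)\leq NC^J$. So, for a large constant $k_1$, we have $\p(E,\,Y>k_1J)\leq e^{-J}$. Therefore, with probability $1-o(1)$, $\p(Y>k_1J|\Hc)\leq N^{-3}$ for all $t$. If $\rho_t(k)\geq1/N$, the same probability given $X_t=k$ is at most $N^{-2}$.

Run two independent copies of the chain (\ref{eq:kernel}), started from $k$ and from $\rho_t$. Except with probability $2N^{-2}$, there are at least $J/2$ steps at which both are at most $4k_1$. By (\ref{eq:lower}) with $k_0=\lceil4k_1\rceil$, at each such step they both move to $1$ with probability at least $\beta^2$. So they fail to meet with probability at most $2N^{-2}+(1-\beta^2)^{J/2}\leq1/N$. This proves (A3).

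We take for $\Omega_N$ the event that $\Omega'$ and (A1)--(A3) hold.\qed

\subsection{Proof of Lemma \ref{lem:window}}\label{sec:window}

A member of a family of size $s$ has weight at most $\min(s^\alpha,N/s)\leq N^{\alpha/(1+\alpha)}$. Bernstein's inequality then gives (B2).

Multinomial counts are negatively associated, so Chernoff's bounds apply to $R_t(k)$ given $\F_{t-1}$ \cite{dubhashi}. For given $t$ and integer $k$, (B1) therefore fails with probability at most $2e^{-c\lambda^2}$. A union bound gives (B1).

At least $\frac12N^{1/(1+\alpha)}$ individuals have weight at least $1/2$, and $F_{1/2}(\sqrt\lambda)=N^{-o(1)}$. So $\mu_t(\sqrt\lambda)\geq\lambda^2$, and (B1) gives $K_t\geq\sqrt\lambda$. The second part of (B3) needs proof only when the largest weight exceeds $2\sqrt\lambda$. It then fails with probability at most $e^{-\sqrt\lambda/4}=o(1/L)$.

Property (B4) follows from Lemma \ref{lem:monotone}(b) and Markov's inequality.

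It remains to prove (B5). Write $\mu=\mu_t$ and $H=H_{t-1}$. Call the family of children of individual $i$ of generation $t-1$ \emph{atypical} if
\[
\mu(\nu^i)>\lambda^{10}H(S^i)F_{W^i}(\nu^i).
\]
Let $Y(k)$ be the number of atypical families of size at least $k$. We have $\p(F_{W^i}(\nu^i)\leq y|\F_{t-1})\leq y$ for all $y\geq0$. Ordering the individuals by family size shows that $\sum_i1/H(S^i)\leq1+\lambda$. Since $\mu$ is nonincreasing, it follows that
\[
\E(Y(k)|\F_{t-1})\leq2\lambda^{-9}\mu(k).
\]

For each $0\leq j\leq\lceil\log_2N\rceil$, apply Markov's inequality, with threshold $2^j\lambda^{-4}$, at the least integer $k\geq1$ such that $\mu(k)\leq2^j$. Except with probability $O(\lambda^{-4})$, we get
\[
Y(k)\leq\lambda^{-4}\max(1,2\mu(k))\qquad\text{for all }k .
\]
If $\mu(k)<\lambda^2$, this forces $Y(k)=0$. Otherwise (B1) gives $Y(k)\leq4\lambda^{-4}R_t(k)$. By Lemma \ref{lem:monotone}(a), an ancestral family is atypical with probability $O(\lambda^{-4})=o(1/L)$.

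Suppose that neither ancestral family in generation $t$ is atypical. Let the lineages have sizes $s\leq s'$ and weights $w\leq w'$ in generation $t-1$. Let their respective sizes in generation $t$ be $k$ and $k'$. If $k\leq k'$, then (B5) is immediate. If $k'<k$, use Lemma \ref{lem:binomial}(i) and the bound $H(s')F_{w'}(k)\leq\mu(k)$ to get
\[
H(s)F_w(k')\geq\frac{H(s)F_w(k)\cdot H(s')F_{w'}(k')}{H(s')F_{w'}(k)}\geq\frac{\lambda^{-20}\mu(k)\mu(k')}{\mu(k)}=\lambda^{-20}\mu(k').
\]
This is (B5).\qed

\end{document}
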